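\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]

\def\cN{\mathcal{N}}
\def\cW{\mathcal{W}}
\def\cL{\mathcal{L}}
\def\U{\mathrm{U}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\one{\mathbf{1}}
\let\epsilon=\varepsilon
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{\bf An all-or-none law for the lifetime of neural activity in networks with electrical synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Duarte--Ost system of $N$ excitatory neurons with {\it chemical synapses}, mean-field {\it electrical synapses} and {\it leak currents}. Without external stimuli this system eventually stops spiking, and we ask how long this takes when $N$ is large. The synaptic weights are arbitrary, except that the total weights entering and leaving each neuron are bounded. The leak and the electrical coupling are fixed and positive. The spiking rate is continuous, vanishes with positive slope at rest, and grows at most linearly.

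We prove that the activity triggered by one spike of a randomly chosen neuron either stops in bounded time or lasts for a time exponential in $N$, uniformly over all such networks. The probability of the second outcome is asymptotically the survival probability of a Galton--Watson tree of local avalanches. For non-decreasing concave rates, on homogeneous networks with few loops, we find the exact threshold between logarithmic and exponential lifetimes. For non-decreasing Lipschitz rates, total outgoing weights bounded below and any fixed, sufficiently small leak, we prove that the lifetime of an active network is asymptotically exponentially distributed.
\end{abstract}

{\it Key words}: piecewise deterministic Markov process, neuronal systems, electrical synapses, extinction time, phase transition, metastability\\

{\it AMS Classification}: 60K35, 60J25, 60J80, 92C20

\section{Introduction}

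We study how long a large network of neurons can sustain its own activity. The state of the network is the vector $\U(t)=(\U_1(t),\ldots,\U_N(t))\in\R_+^N$ of membrane potentials. Neuron $i$ spikes at rate $\varphi(\U_i)$. It is then reset to $0$, and {\it chemical synapses} raise the potential of each other neuron $j$ by $W_{i\to j}$. Between spikes, {\it electrical synapses} of strength $\lambda$ move every potential towards the average, and {\it leak currents} of strength $\alpha$ move it towards $0$. There are no external stimuli, that is, $\varphi(0)=0$.

This is the model of Duarte and Ost \cite{DO}. It belongs to the family introduced by Galves and L\"ocherbach \cite{GL}, whose mean-field limits were studied by De Masi et al.\ \cite{DGLP}, Fournier and L\"ocherbach \cite{FL} and Robert and Touboul \cite{RT}. Duarte and Ost proved that as soon as $\alpha>0$ there is a last spike, at some finite time $L$, whatever the weights. Their theorem does not separate a network that falls silent at once from one that stays active for all practical purposes. For this one needs the size of $L$. L\"ocherbach and Monmarch\'e \cite{LM} obtained an exponential lower bound for equal weights $h/N$ with $h$ large and $\lambda=0$. For general weights there is no mean-field equation to work with. Moreover, the process is not attractive, because extra potential provokes extra resets, so the comparison methods used for the contact process do not apply.

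Our main result, Theorem \ref{main}, treats all networks whose total incoming and outgoing weights are bounded, when $\alpha,\lambda>0$ and $\varphi$ is continuous, with $\varphi'(0)>0$ and at most linear growth. After one spike of a random neuron, $L$ is either of order one or exponential in $N$. The probability of the second case is computed from one local random variable, the integrated potential of an avalanche. We assume no connectivity, expansion or homogeneity of the network, no limit for it as $N\to\infty$, and no monotonicity of $\varphi$.

Two further results complete the picture under more hypotheses. Theorem \ref{threshold} locates the transition explicitly for non-decreasing concave rates on homogeneous networks with few loops. Theorem \ref{meta} proves metastability in the sense of Cassandro et al.\ \cite{CGOV} for non-decreasing Lipschitz rates, total outgoing weights bounded below, and a small leak that does not depend on $N$.

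In Section \ref{model} we define the process and state the three theorems. Sections \ref{proofmain}, \ref{proofthreshold} and \ref{proofmeta} contain their proofs. In Section \ref{final} we compare them with earlier work and say what is left open.

\section{Model definition and main results}
\label{model}

Let $\cN=\{1,\ldots,N\}$. Fix $\alpha,\lambda,m>0$ and put $\beta=\alpha+\lambda$. Let $\cW_N$ be the set of non-negative matrices $W=(W_{i\to j})_{i,j\in\cN}$ with zero diagonal such that
$$
\sum_{j}W_{i\to j}\le m\quad\mbox{and}\quad\sum_{j}W_{j\to i}\le m\qquad\mbox{for all } i\in\cN .
$$
We write $W_i=(W_{i\to j})_{j\in\cN}$. For $u\in\R_+^N$ we put $|u|=\sum_iu_i$, $\bar u=|u|/N$ and $\langle u\rangle=\sum_i\min(u_i,1)$. The process $\U$ has generator
\begin{equation}
\label{gen}
\cL f(u)=\sum_{i}\varphi(u_i)\big[f(\Delta_iu)-f(u)\big]+\sum_i(\lambda\bar u-\beta u_i)\frac{\partial f}{\partial u_i}(u),
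\end{equation}
where $(\Delta_iu)_i=0$ and $(\Delta_iu)_j=u_j+W_{i\to j}$ for $j\ne i$. The following assumption is in force throughout.

\begin{ass}
\label{a1}
$\varphi(x)=x\psi(x)$, where $\psi:\R_+\to\R_+$ is continuous and bounded, and $k:=\psi(0)>0$. We write $\kappa=\sup\psi$.
\end{ass}

The {\it lifetime} $L$ is the time of the last spike, with $L=0$ if there is none. We denote by $\P_u$ the law of the process started from $u$. We denote by $\P_*$ its law when $\U(0)=W_J$ with $J$ uniform on $\cN$; this describes a resting network in which one neuron is made to spike. A sequence of initial states $u^N\in\R_+^N$ is called {\it active} if $|u^N|=O(N)$ and $\langle u^N\rangle\to\infty$.

The {\it local avalanche} $\U^\circ$ is the process started from $W_J$ whose generator is \eqref{gen} without the term $\lambda\bar u$. In other words, its parameters are $(\beta,0)$ instead of $(\alpha,\lambda)$. Put
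$$
X=\int_0^\infty|\U^\circ(t)|\,dt,\qquad a=\frac{k\lambda}{\alpha}.
$$
An avalanche passes an amount $\lambda X$ of potential to the electrical synapses. Once spread thinly over the network, each unit of this potential produces $k/\alpha$ spikes on average. We therefore let $\theta(W)$ be the survival probability of the Galton--Watson process whose offspring $\xi$ is, given $X$, Poisson with mean $aX$. It is the largest solution in $[0,1]$ of
$$
1-\theta=\E\big[e^{-a\theta X}\big],
$$
and it is positive if and only if $a\E X>1$.

\begin{thm}
\label{main}
Under Assumption \ref{a1} the following hold.
\begin{enumerate}
\item For every $\epsilon>0$ there are positive constants $T,c,N_0$, depending only on $\epsilon,\alpha,\lambda,\varphi$ and $m$, such that for all $N\ge N_0$ and all $W\in\cW_N$,
$$
\theta(W)-\epsilon\le\P_*(L>e^{cN})\le\P_*(L>T)\le\theta(W)+\epsilon .
$$
\item If $W^N\in\cW_N$ and $\liminf_N\theta(W^N)>0$, there are $0<c<C<\infty$ such that $\P_{u^N}(e^{cN}<L<e^{CN})\to1$ for every active sequence $(u^N)$.
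\end{enumerate}
\end{thm}

In particular $\P_*(T<L\le e^{cN})\le2\epsilon$ for every network in $\cW_N$.

To make the threshold explicit, define the yield of a synapse of weight $w$ and that of a neuron by
\begin{equation}
\label{deff}
f(w)=\int_0^\infty\big[\varphi(we^{-\beta t})+awe^{-\beta t}\big]e^{-\int_0^t\varphi(we^{-\beta s})ds}\,dt,
\qquad \rho_i(W)=\sum_jf(W_{i\to j}).
\end{equation}
A sequence $\pi=(i_0,\ldots,i_l)$ of neurons is a {\it chain} of length $l$ and weight $W(\pi)=\prod_{r=1}^lW_{i_{r-1}\to i_r}$. Let
$$
Q_{l,l'}(W)=\frac1N\sum_{\pi\ne\pi'}W(\pi)W(\pi'),
$$
where the sum runs over distinct chains of lengths $l$ and $l'$ with the same first neuron and the same last neuron. We say that $(W^N)$ {\it has few loops} if $Q_{l,l'}(W^N)\to0$ for all $l,l'\ge1$. This holds for directed graphs of bounded degree in which only $o(N)$ vertices lie on unoriented cycles of any given length, two opposite arcs counting as a cycle. Random regular directed graphs are an example. It also holds whenever the largest weight tends to $0$, since $Q_{l,l'}\le m^{l+l'-1}\max_{i,j}W_{i\to j}$.

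\begin{ass}
\label{a2}
$\varphi$ is non-decreasing and $\psi$ is non-increasing.
\end{ass}

Every non-decreasing concave $\varphi$ has this property.

\begin{thm}
\label{threshold}
Under Assumptions \ref{a1} and \ref{a2} the following hold.
\begin{enumerate}
\item For every $\rho<1$ there are $c,C>0$ such that $\P_u(L>t)\le C|u|e^{-ct}$ for all $N$, $u$, $t$ and all $W\in\cW_N$ with $\max_i\rho_i(W)\le\rho$.
\item If the sequence $W^N\in\cW_N$ has few loops and $\min_i\rho_i(W^N)\ge\rho>1$ for all large $N$, then $\liminf_N\theta(W^N)>0$.
\end{enumerate}
\end{thm}

For $\varphi(x)=kx$ we have $f(w)=(\beta/\alpha)(1-e^{-kw/\beta})$, which decreases from $\infty$ to $0$ as $\alpha$ grows. Theorems \ref{main} and \ref{threshold} thus give the following.

\begin{cor}
\label{regular}
Let $\varphi(x)=kx$, and let $W^N$ give weight $w>0$ to each arc of a directed graph whose in-degrees and out-degrees all equal $d\ge1$. Suppose that $(W^N)$ has few loops, and let $\alpha_c$ be the positive solution of
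$$
\alpha=d\,(\alpha+\lambda)\big(1-e^{-kw/(\alpha+\lambda)}\big).
$$
For every active sequence there are $c,C>0$ such that, with probability tending to one, $L\le C\log N$ if $\alpha>\alpha_c$, and $e^{cN}<L<e^{CN}$ if $\alpha<\alpha_c$.
\end{cor}

Our last result gives the law of $L$. Its hypothesis on the weights is a quantitative form of the requirement, made in \cite{DO}, that each neuron influence some other neuron.

\begin{thm}
\label{meta}
Suppose that $\varphi$ satisfies Assumption \ref{a1} and is non-decreasing and Lipschitz. For every $m_*\in(0,m]$ there is $\alpha_0=\alpha_0(\varphi,\lambda,m,m_*)>0$ with the following property. Fix $\alpha\in(0,\alpha_0]$, and let $W^N\in\cW_N$ be any sequence with $\min_i|W^N_i|\ge m_*$. There are numbers $t_N$, with $e^N\le t_N\le e^{CN}$ for some $C$ and all large $N$, such that for every $s>0$ and every active sequence $(u^N)$,
$$
\P_{u^N}(L>st_N)\to e^{-s}\qquad\mbox{and}\qquad\P_*(L>st_N)-\theta(W^N)e^{-s}\to0 .
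$$
\end{thm}

\section{Proof of Theorem \ref{main}}
\label{proofmain}

We first realize the spikes as a subset of a branching process, and show that avalanches which do not overlap behave as if each were alone. We then show that whenever the activity becomes low, the electrical synapses have left potential on half of the neurons. This potential starts avalanches at uniform places, and most of them avoid the remaining activity, however it is arranged.

In this section constants never depend on $N$, $W$ or the initial state. We write $I(t)=\int_0^t|\U(s)|ds$. The first lemma also holds for $\lambda=0$, and so applies to $\U^\circ$.

\begin{lema}
\label{apriori}
There is $C<\infty$ such that the following hold for all $u$ and all $t,y>0$.
\begin{enumerate}
\item Let $\sigma$ be a stopping time. Given the past up to $\sigma<\infty$, the probability of at least $3\kappa y$ spikes at times $s>\sigma$ with $I(s)\le I(\sigma)+y$ is at most $e^{-\kappa y}$.
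\item $\P_u\big(\sup_{s\le t}|\U(s)|>|u|+CN+y\big)\le(1+\alpha t)e^{-y}$.
\item $\P_u(L>0)\le\kappa|u|/\alpha$ and $\E_uL\le C(|u|+e^{CN})$.
\end{enumerate}
\end{lema}

\begin{proof}
The total spiking rate is at most $\kappa|\U|$. If $n(t)$ counts the spikes up to time $t$, then $\exp\{n(t)-2\kappa I(t)\}$ is a supermartingale, which gives (i).

With $D=\kappa me^m$ we have $\cL e^{|u|}\le e^{|u|}(DN-\alpha|u|)\le\alpha e^{DN/\alpha}$. Optional stopping gives (ii).

Without spikes $|\U(t)|=|u|e^{-\alpha t}$, whence the first bound in (iii). By the Markov property, $\P_u(L>t)\le(\kappa/\alpha)\E_u|\U(t)|$, so it remains to bound $\E_uI(\infty)$. The function $h(u)=e^{-2\kappa|u|/\alpha}$ satisfies $\cL h\ge\kappa|u|h$ (a similar function is used in \cite{ACJL}). Hence $\E_u\int_0^\infty|\U|h(\U)dt\le1/\kappa$. Moreover,
$$
\cL|u|\le-\alpha|u|+\kappa m\min(|u|,mN)\le-\tfrac\alpha2|u|+\kappa m|u|\,\one\{|u|\le2\kappa m^2N/\alpha\}.
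$$
Integrating, we get $\E_uI(\infty)\le(2/\alpha)\big(|u|+me^{4\kappa^2m^2N/\alpha^2}\big)$.
\end{proof}

We now construct the process by pruning a Poisson cluster process in the style of Hawkes and Oakes \cite{HO}. Let $P_j^{s,t}$ be the law on $[s,t]$ of a path that starts at $j$ and jumps at rate $\lambda$ to a uniform element of $\cN$. Jumps to the current site are recorded as jumps. A {\it source} is a pair $(v,s)\in\R_+^N\times\R_+$. Its {\it children} are the atoms $(t,\omega,z)$ of a Poisson process with intensity
$$
e^{-\alpha(t-s)}\,dt\ \sum_jv_jP_j^{s,t}(d\omega)\ dz,\qquad t>s,\quad 0\le z\le\kappa .
$$
Such an atom is called a {\it point}, with time $t$, path $\omega$, site $\omega(t)$ and mark $z$. A point with time $t$ and site $i$ is itself a source, namely $(W_i,t)$. Starting from the source $(u,0)$ and using independent Poisson processes, we obtain a forest. The descendants of a point are dominated by a Yule process of rate $\kappa m$, so only finitely many points occur in bounded time.

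A path $\omega$ on $[s,t]$ is {\it hit} by a point with time $r$ and site $i$ if $s<r<t$ and $\omega(r)=i$. We examine the points in chronological order. We {\it accept} $(t,\omega,z)$ if its parent is accepted or is the initial source, its path is hit by no accepted point, and $z\le\psi(\U_{\omega(t)}(t^-))$. Here $\U$ follows the flow of \eqref{gen} and spikes at the accepted points. We have
\begin{equation}
\label{charge}
\U_i(t^-)=\sum_{(v,s)}e^{-\alpha(t-s)}\sum_jv_j\,P_j^{s,t}\big(\omega(t)=i,\ \omega\mbox{ is hit by no accepted point}\big),
\end{equation}
where $(v,s)$ runs over the initial source and the points accepted before $t$. Indeed, the two sides solve the same linear equation between spikes and have the same jumps. Reveal each point, with its path, at its own time. By \eqref{charge}, accepted points occur at $i$ with intensity $\U_i(t^-)\psi(\U_i(t^-))$, so $\U$ has law $\P_u$.

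A {\it family} consists of a point, called its root, and all its descendants. The site of the root will always be uniform. Under $\P_*$ the forest is one family, with an accepted root at time $0$. A point is {\it direct} if its path has no jump, and {\it diffuse} otherwise. Cutting each diffuse path at its first jump divides a family into {\it clusters}. A cluster consists of:
\begin{itemize}
\item its root, which is the root of the family or a diffuse point, together with, in the second case, the part of its path from the first jump onwards;
\item all the points descending from this root through direct points only;
\item its {\it exits}: for each diffuse child of one of these points or of the root, the record of its starting site $j$, first jump time $r$, time $t$ and mark $z$.
\end{itemize}
Given an exit, the path on $[r,t]$ is stationary. The root of the next cluster therefore has a uniform site, independent of the clusters revealed earlier.

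The direct children of a source are exactly its children for the parameters $(\beta,0)$. So if we accept the root of a cluster and run the acceptance rule on this cluster alone with these parameters, we obtain a copy of $\U^\circ$. We call the points accepted in this way, root included, the {\it local spikes} of the cluster. An exit is {\it open} if its parent is a local spike, its path is not hit by a local spike before the first jump, and $z\le k$.

The exits of a point with time $s$ and site $i$ have intensity $W_{i\to j}\lambda e^{-\beta(r-s)}e^{-\alpha(t-r)}dr\,dt\,dz$. Hence, given the local spikes, the first jump times of the open exits form a Poisson process with intensity $a|\U^\circ(r)|dr$. The clusters reached from the first one through open exits thus form a Galton--Watson tree with offspring $\xi$. We call their local spikes the {\it ideal spikes} of the family.

\begin{lema}
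\label{ideal}
Let $\eta,A>0$. There is $T_0$ such that for all $T\ge T_0$, all $N$ and all $W\in\cW_N$, a family rooted at time $0$ satisfies
\begin{align*}
\P(\mbox{there is an ideal spike after }T)&\le\theta(W)+\eta,\\
\P(\mbox{there are at least $AT$ ideal spikes in }(0,T-1])&\ge\theta(W)-\eta .
\end{align*}
\end{lema}

\begin{proof}
Call a cluster {\it $(n,D)$-punctual} if at least $n$ of its open exits occur within time $D$ of its root, or if all its local spikes and open exits do. We claim that, for fixed $n$, this has probability tending to $1$ as $D\to\infty$, uniformly in $N$ and $W$.

Let $\sigma$ be the time at which $\int_0^t|\U^\circ|$ reaches $y$. Outside an event of probability at most $\P(\mathrm{Poisson}(ay)<n)$, either $\sigma=\infty$ or at least $n$ open exits have their first jump before $\sigma$. In both cases the exits in question are children of local spikes occurring before $\sigma$. By Lemma \ref{apriori}(i), there are at most $n'=\lceil3\kappa y\rceil+1$ such spikes, outside an event of probability $e^{-\kappa y}$. Each of the first $n'$ local spikes has a child with delay larger than $D/n'$ with probability at most $(\kappa m/\alpha)e^{-\alpha D/n'}$. Letting $D\to\infty$ and then $y\to\infty$ proves the claim.

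Suppose now that the lemma fails along a sequence of networks and of times $T\to\infty$. Passing to a subsequence, we may assume that $X$ converges in law in $[0,\infty]$ to some $X_\infty$. Then $\xi$ converges in law to a variable $\zeta$, possibly infinite, with generating function $G(s)=\E e^{-a(1-s)X_\infty}$ on $[0,1)$. This function is constant or strictly convex. So if $q$ is the extinction probability for $\zeta$, then $G(s)>s$ on $[0,q)$ and $G(s)<s$ on $(q,1)$. By convexity, for any offspring laws whose generating functions converge to $G$ on $[0,1)$, the extinction probabilities converge to $q$. In particular $\theta(W)\to1-q$.

If the Galton--Watson tree has at most $n$ clusters, all $(n,D)$-punctual, there is no ideal spike after $nD$. The probability of at most $n$ clusters converges along the sequence, and its limit tends to $q$ as $n\to\infty$. Applying the claim to the first $n$ clusters, we see that the first probability in the lemma has upper limit at most $1-q$.

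For the second probability we may assume $q<1$. Let $\zeta'$ equal $\min(\zeta,n)$ with probability $1-1/n$, and $0$ otherwise. Fix $n$ so large that the Galton--Watson process $(Z_g)$ with offspring $\zeta'$ survives with probability larger than $\max(0,1-q-\eta/2)$. By the claim, there is $D$ such that, eventually along the sequence, the number of open exits within time $D$ of the root stochastically dominates $\zeta'$. The number of ideal spikes in $(0,gD]$ then dominates $Z_g$. Since $\zeta'$ is bounded, $Z_g$ grows exponentially almost surely on survival \cite{AN}. The second probability thus has lower limit at least $1-q-\eta/2$. Both inequalities of the lemma hold eventually along the sequence, a contradiction.
\end{proof}

Next we compare accepted points with ideal spikes. Fix a horizon $T$ and discard all later points. The {\it field} of a set $S$ of sources is
$$
h_S(j)=\sum_{(v,s)\in S}\Big(v_j+\frac{|v|}N\Big)+\#\{\mbox{points of $S$ with site }j\}.
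$$
By \eqref{charge}, the sources in $S$ contribute at most $h_S(j)$ to $\U_j$. If $h_S(j)<1$, no point of $S$ has site $j$. The {\it trace} $\Gamma(F)$ of a family or cluster $F$ is the set of sites occupied by its points and paths. For a cluster this includes the starting sites of its exits. For some $C_T<\infty$ and every $j$,
\begin{equation}
\label{uniform}
\P(j\in\Gamma(F))+\E h_F(j)\le C_T/N .
\end{equation}
To see this, note that the transition matrices of the paths are doubly stochastic and the column sums of $W$ are at most $m$. The expected number of points of generation $n$ with site $j$ is therefore at most $(\kappa mT)^n/(n!N)$. Summing over $n$ and using the column sums once more bounds the field and the expected number of paths starting at $j$. Finally, the expected total number of jumps is bounded, and each jump lands at a uniform site.

\begin{lema}
\label{robust}
Given $T,\eta>0$, there are $N_0$ and $\delta\in(0,1/3)$, with $\psi\ge k/2$ on $[0,\delta]$, such that the following holds for $N\ge N_0$. Let $F$ be a family rooted at a given time in $[0,T]$. There is an event depending only on $F$, of probability at least $1-\eta$, on which we call $F$ {\rm regular}. Suppose that $F$ is regular, that its root is accepted, and that the set $S$ of all other sources of the forest satisfies $h_S\le\delta$ on $\Gamma(F)$. Then, up to time $T$, the accepted points of $F$ are exactly its ideal spikes.
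\end{lema}

\begin{proof}
We define regularity by three conditions, each failing with probability at most $\eta/3$. The first is that $F$ has at most $K$ points, with $K$ large.

The second is that, apart from the root, each diffuse point satisfies $|z-k|>\eta'$, and each direct point with time $t$ and site $i$ satisfies $|z-\psi(\U^\circ_i(t^-))|>\eta'$. Here $\U^\circ$ is the local avalanche of its cluster. These thresholds are predictable, so the expected number of violations is at most $2\eta'e^{\kappa mT}/\kappa$. We fix a small $\eta'\le k/2$. We then choose $\delta\in(0,1/3)$ such that $|\psi(x+y)-\psi(x)|\le\eta'$ for $0\le x\le Km$ and $0\le y\le3\delta$.

The third is that $h_{F\setminus H}\le\delta$ on $\Gamma(H)$ for every cluster $H$ of $F$. Reveal the clusters $H_1,H_2,\ldots$ in breadth-first order. Each satisfies \eqref{uniform} conditionally on the previous ones. For $p<p'$ this gives
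$$
\E\Big[\sum_{j\in\Gamma(H_p)}h_{H_{p'}}(j)+\sum_{j\in\Gamma(H_{p'})}h_{H_p}(j)\Big]\le\frac{2C_T^2}N .
$$
So the first condition holds and the third fails with probability at most $K^2C_T^2/(\delta N)$. We take $N_0$ large, and in particular $N_0\ge Km/\delta$.

Now assume the hypotheses of the lemma. On the trace of a cluster, the sources outside that cluster have total field at most $2\delta<1$. None of them is therefore located on this trace. We argue by induction in time. A point whose parent is not ideal is neither ideal nor accepted, so consider a point with time $t$, site $i$ and an ideal parent.

If it is direct, its path can be hit only by points of its own cluster, among which the earlier accepted ones are the local spikes. By \eqref{charge},
$$
0\le\U_i(t^-)-\U_i^\circ(t^-)\le2\delta+Km/N\le3\delta .
$$
By the second condition, it is accepted if and only if it is a local spike.

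If it is diffuse, its path can be hit before the first jump only by points of its parent's cluster. It cannot be hit afterwards, because the points of its own cluster do not precede $t$. Also $\U_i(t^-)\le2\delta$. So it is accepted if and only if the corresponding exit is open.
\end{proof}

To keep track of the potential distributed by the electrical synapses, we introduce the process $B$ with values in $[0,N)$ defined by
$$
B'(t)=-\beta B(t)+\lambda|\U(t)|\big(1-B(t)/N\big).
$$
Unless otherwise stated, $B(0)=0$. Let $c_0=(1+12\kappa/\lambda)^{-1}$. We say that a pair $(u,b)$ is {\it spread} if $u_i\ge c_0b/N$ for at least $N/2$ neurons.

\begin{lema}
\label{spread}
For every $u$ and $y>0$, with $\P_u$-probability at least $1-(1+12\kappa y/N)e^{-N/12}$, the pair $(\U(t),B(t))$ is spread at all times $t$ with $I(t)\le y$.
\end{lema}

\begin{proof}
Let $x=N/(12\kappa)$, and cut time into blocks during which $I$ increases by $x$. By Lemma \ref{apriori}(i), with the stated probability each of the first $\lceil y/x\rceil$ blocks contains fewer than $N/4$ spikes. Suppose this is so and let $I(t)\le y$. Take $s=0$ if $I(t)\le x$, and otherwise choose $s$ with $I(t)-I(s)=x$. At least $N/2$ neurons do not spike in $(s,t]$. Each of them has $\U_i(t)\ge Y/N$, where
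$$
Y=\lambda\int_s^te^{-\beta(t-r)}|\U(r)|\,dr .
$$
In the first case $B(t)\le Y$. In the second, $Y\ge\lambda xe^{-\beta(t-s)}$, so $B(t)\le Ne^{-\beta(t-s)}+Y\le Y/c_0$.
\end{proof}

Many spikes force $B$ to grow. Put $C_0=4(1+\beta)/\lambda$, and let $T\ge1$ and $b\le N/4$. If $B<2b$ on $[0,T]$, integrating the equation for $B$ gives $I(T)\le C_0bT$. By Lemma \ref{apriori}(i), for any initial values,
\begin{equation}
\label{force}
\P\big(B<2b\mbox{ on }[0,T],\mbox{ and at least $3\kappa C_0bT$ spikes occur in }(0,T]\big)\le e^{-\kappa C_0b}.
\end{equation}
The next proposition is the main step.

\begin{prop}
\label{double}
For every $\theta_0>0$ there are positive constants $T,c,C,N_0$ and $\epsilon_0\le1/4$ with the following property. Let $N\ge N_0$ and $\theta(W)\ge\theta_0$. Let $(u,b)$ be spread, with $1\le b\le\epsilon_0N$ and $|u|\le2\beta b/\lambda$. If $(\U,B)$ starts from $(u,b)$, then $B$ reaches $2b$ by time $T$ with probability at least $1-Ce^{-cb}$.
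\end{prop}

\begin{proof}
Let $G=\{i:u_i\ge c_0b/N\}$. Split the initial source into $(c_0b/N)\one_G$ and the remainder. The {\it seeds} are the diffuse children of the first part with time at most $1$ and mark at most $k/2$. Their number is Poisson with mean in $[c_1b,2c_1b]$, where
$$
c_1=\frac{c_0k}4\int_0^1e^{-\alpha t}(1-e^{-\lambda t})\,dt .
$$
Given this number and taken in random order, their families $F_1,F_2,\ldots$ are i.i.d. They are independent of the set $S_0$ of all remaining sources, which includes the initial one. The site of a seed is uniform and independent of its time. We add the whole path of the seed to the trace of its family. This path starts uniformly in $G$, so \eqref{uniform} still holds with a larger $C_T$.

Take $A=24\kappa C_0/(\theta_0c_1)$ and $\eta=\theta_0/4$. Choose $T\ge2$ by Lemma \ref{ideal}, and then $\delta$ and $N_0$ by Lemma \ref{robust}. Call a family {\it productive} if it is regular and has at least $AT$ ideal spikes by time $T$. This has probability at least $\theta_0/2$. Each of the three statements below fails with probability at most $Ce^{-cb}$, by Chernoff's bound.

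(a) There are at least $\theta_0c_1b/4$ productive families.

(b) The field $h$ of the whole forest up to time $T$ satisfies $|h|\le C_1b$, for a large constant $C_1$. Indeed, $|h|$ is at most $2|u|$ plus $2m+1$ times the number of points. This number is dominated by the sum of a Poisson$(\kappa|u|/\alpha)$ number of independent geometric variables of mean $e^{\kappa mT}$.

For the third statement, put $h_p^-=h_{S_0}+\sum_{p'<p}h_{F_{p'}}$ and $h_p^+=\sum_{p'>p}h_{F_{p'}}$. Let $E_p^\pm$ be the event that $|h_p^\pm|\le C_1b$ and that $h_p^\pm>\delta/2$ somewhere on $\Gamma(F_p)$. Given $S_0,F_1,\ldots,F_{p-1}$, the bound \eqref{uniform} shows that $E_p^-$ has probability at most
$$
\frac{C_T}N\cdot\frac{2C_1b}\delta\le\frac{2C_TC_1\epsilon_0}\delta\le\frac{\theta_0}{64},
$$
the last inequality being our choice of $\epsilon_0$. The number of $p$ for which $E_p^-$ occurs is thus dominated by a Poisson variable of mean $\theta_0c_1b/32$. Revealing the families in reverse order gives the same bound for $E_p^+$. Hence:

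(c) For each sign, $E_p^\pm$ occurs for at most $\theta_0c_1b/16$ values of $p$.

When (a), (b) and (c) hold, at least $\theta_0c_1b/8$ productive families satisfy $h_p^-+h_p^+\le\delta$ on their trace. The seed of such a family is accepted, since its path is not hit, the potential at its site is at most $\delta$, and its mark is at most $k/2$. By Lemma \ref{robust}, all its ideal spikes up to time $T$ are accepted. There are therefore at least $\theta_0c_1bAT/8=3\kappa C_0bT$ spikes in $(0,T]$, and \eqref{force} concludes the proof.
\end{proof}

\begin{prop}
\label{chain}
For every $\theta_0>0$ there are $c,C>0$ such that, for all $M>0$ and $b\ge1$,
$$
\limsup_{N\to\infty}\ \sup_{\theta(W)\ge\theta_0,\ |u|\le MN}\P_u\big(B\mbox{ reaches }b,\ L\le e^{cN}\big)\le Ce^{-cb}.
$$
\end{prop}

\begin{proof}
Let $\epsilon_0$ and $c'$ be the constants $\epsilon_0$ and $c$ of Proposition \ref{double}. Let $\tau_0$ be the first time $B$ reaches $b$, and define
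\begin{align*}
\sigma_l&=\inf\{t\ge\tau_l:\ B(t)\le\epsilon_0N,\ |\U(t)|\le2\beta B(t)/\lambda\},\\
\tau_{l+1}&=\inf\{t\ge\sigma_l:\ B(t)\ge2B(\sigma_l)\}.
\end{align*}
If $B\le\epsilon_0N$ and $|\U|>2\beta B/\lambda$, then $B'>0$. So $B\ge\min(B(\tau_l),\epsilon_0N)$ between $\tau_l$ and $\sigma_l$. It follows that $B(\sigma_l)\ge\min(2^lb,\epsilon_0N)$ when $\sigma_l<\infty$, and that $I(\infty)=\infty$ when $\tau_l<\infty=\sigma_l$. For large $N$, each completed doubling increases $I$ by at least $1/\lambda$.

Consequently, if $\tau_0<\infty$ and $I(\infty)\le y$, then $\sigma_l<\infty=\tau_{l+1}$ for some $l\le\lambda y$. By Lemma \ref{spread}, Proposition \ref{double} and the strong Markov property,
$$
\P_u(\tau_0<\infty,\ I(\infty)\le y)\le\Big(1+\frac{12\kappa y}N\Big)e^{-N/12}+C\sum_{l\ge0}e^{-c'2^lb}+C(1+\lambda y)e^{-c'\epsilon_0N}.
$$
Take $y=e^{2cN}$ with $2c<\min(1/12,c'\epsilon_0)$. The right-hand side is then at most $Ce^{-cb}+o(1)$. Finally, if $L\le t=e^{cN}$, then $I(\infty)\le(t+1/\alpha)\sup_{s\le t}|\U(s)|$. By Lemma \ref{apriori}(ii), this bound exceeds $y$ with probability $o(1)$.
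\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For the upper bound in (i), choose $T$ by Lemma \ref{ideal} with $\eta=\epsilon/3$. We have $\E_*|\U(T)|\le me^{\kappa mT}$. By Lemma \ref{apriori}(iii), the probability that there is no spike in $(T,T']$ but there is one later is at most $(\kappa m/\alpha)e^{\kappa mT-\alpha(T'-T)}$. Fix $T'$ to make this less than $\epsilon/3$. By Lemma \ref{robust} with horizon $T'$ and $S=\emptyset$, the probability of a spike in $(T,T']$ is at most $\theta(W)+2\epsilon/3$ for large $N$.

For the lower bound we may assume $\theta(W)\ge\epsilon$. Take $c,C$ from Proposition \ref{chain} with $\theta_0=\epsilon$, and fix $b\ge1$ with $Ce^{-cb}+e^{-\kappa C_0b}\le\epsilon/4$. By Lemmas \ref{ideal} and \ref{robust}, there is $T''\ge1$ such that, for large $N$, at least $3\kappa C_0bT''$ spikes occur in $(0,T'']$ with probability at least $\theta(W)-\epsilon/2$. By \eqref{force} and Proposition \ref{chain}, $\P_*(L>e^{cN})\ge\theta(W)-3\epsilon/4-o(1)$, uniformly in $W$. This proves (i).

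For (ii), fix $b\ge1$. Suppose that $B<2b$ on $[0,1]$ and that fewer than $3\kappa C_0b$ spikes occur in $(0,1]$. Considering the neurons that do not spike, we get
$$
C_0b\ge I(1)\ge e^{-\beta}\big(\langle u^N\rangle-3\kappa C_0b\big),
$$
which is false for large $N$. By \eqref{force}, $B$ reaches $2b$ with probability at least $1-e^{-\kappa C_0b}$. Apply Proposition \ref{chain} and let $b\to\infty$ to obtain the lower bound on $L$. The upper bound follows from Lemma \ref{apriori}(iii).
\end{proof}

\section{Proof of Theorem \ref{threshold}}
\label{proofthreshold}

Under Assumption \ref{a2} we have $\kappa=k$ and $\psi(m)>0$. By \eqref{deff}, there is $c>0$ such that $cy\le f(y)\le ky/\alpha$ for $y\in[0,m]$. Along the flow $y'=-\beta y$,
$$
\frac{d}{dt}f(y)=-\varphi(y)-ay+\varphi(y)f(y).
$$
We say that a spike of neuron $i$ at time $s$ leaves on each neuron $j$ a {\it deposit} of value $W_{i\to j}e^{-\beta(t-s)}$, which is removed at the next spike of $j$. Write $y_d$ for the value of a deposit $d$ and $j(d)$ for its neuron. The process $V=\sum_df(y_d)$ has drift
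\begin{equation}
\label{drift}
\sum_j\rho_j\varphi(\U_j)-\sum_d\big[\varphi(y_d)+ay_d\big]-\sum_df(y_d)\big[\varphi(\U_{j(d)})-\varphi(y_d)\big].
\end{equation}
The same formula holds for $\U^\circ$, where we regard the initial state as the deposits of a spike at time $0$. We first show that, when there are few loops, the deposits of an avalanche hardly overlap.

\begin{lema}
\label{overlap}
Let $O(t)$ be the sum of $y_dy_{d'}$ over the ordered pairs of distinct deposits of $\U^\circ$ lying on the same neuron at time $t$. If $(W^N)$ has few loops, then $\sup_{t\le T}\E O(t)\to0$ for every $T$.
\end{lema}

\begin{proof}
For $t\le T$, $O(t)$ is at most the sum of $\sum_jW_{i\to j}W_{i'\to j}$ over the ordered pairs of distinct local spikes up to time $T$, where $i,i'$ are their sites. The lines of descent from their last common ancestor, which may be one of the two, define two chains $\pi,\pi'$. Two local spikes with the same parent cannot have the same site, since the earlier one would hit the path of the later one. Hence $\pi\ne\pi'$.

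The expected number of possible ancestors at any given site is at most $e^{kmT}/N$. Given the ancestor, the expected number of pairs of disjoint lines of descent along $\pi$ and $\pi'$, of lengths $l$ and $l'$, is at most $(kT)^{l+l'}W(\pi)W(\pi')/(l!\,l'!)$. Appending $j$ to both chains, we obtain
$$
\E O(t)\le e^{kmT}\sum_{l,l'\ge0}\frac{(kT)^{l+l'}}{l!\,l'!}\,Q_{l+1,l'+1}(W^N).
$$
Since $Q_{l,l'}\le m^{l+l'}$, dominated convergence applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}]
(i) Start with no deposits, and let $P_j=\U_j-\sum_{d:j(d)=j}y_d\ge0$. Between spikes $|P|'=-\alpha|P|+\lambda\sum_dy_d$, and at spikes $|P|$ does not increase. The last sum in \eqref{drift} is non-negative because $\varphi$ is non-decreasing. Because $\psi$ is non-increasing,
$$
\sum_j\varphi(\U_j)\le\sum_d\varphi(y_d)+k|P| .
$$
So the drift of $\widetilde V=V+(k/\alpha)|P|$ is at most
$$
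-(1-\rho)\Big(\sum_d\varphi(y_d)+k|P|\Big)\le-(1-\rho)\psi(m)|\U| .
$$
Since $c|\U|\le\widetilde V\le(k/\alpha)|\U|$, it follows that $\E_u|\U(t)|\le C|u|e^{-c't}$. We conclude by Lemma \ref{apriori}(iii) and the Markov property.

(ii) Suppose that $\theta(W^N)\to0$ along a subsequence. We may assume that $X$ converges in law to some $X_\infty$. As in the proof of Lemma \ref{ideal}, the limiting Galton--Watson process dies out, so $a\E X_\infty\le1$. For fixed $T$, the variable $X_T=\int_0^T|\U^\circ|$ is uniformly integrable, by comparison with a Yule process. Hence $\limsup_Na\E X_T\le1$.

For every $\eta>0$ there is $C_\eta$ such that $\psi(y)-\psi(y+z)\le\eta+C_\eta z$ for $y\in[0,m]$ and $z\ge0$. Also $\varphi(y+z)-\varphi(y)\le kz$. In $\U^\circ$ each potential is the sum of the deposits on that neuron, so
$$
\sum_j\rho_j\varphi(\U^\circ_j)\ge\sum_dy_d\,\psi(\U^\circ_{j(d)}).
$$
The drift \eqref{drift} is therefore at least $-(a+\eta)|\U^\circ|-(C_\eta+k^2/\alpha)O(t)$. Since $V(0)\ge\rho$, Lemma \ref{overlap} gives, uniformly in $t\le T$,
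$$
\rho\le\frac k\alpha\,\E|\U^\circ(t)|+(a+\eta)\E X_T+o(1).
$$
Averaging over $t\in[0,T]$ and letting $N\to\infty$ yields $\rho\le1+\eta/a+k/(\alpha aT)$. This is false for small $\eta$ and large $T$.
\end{proof}

\section{Proof of Theorem \ref{meta}}
\label{proofmeta}

We show that two copies of the process can be coupled in a time $e^{C_*N}$, where $C_*$ does not depend on $\alpha$, while the lifetime exceeds any prescribed exponential once $\alpha$ is small. This requires no knowledge of the long-time behavior of a limiting system. Throughout the section $\alpha\le1$, and $\varphi$ and $W=W^N$ satisfy the hypotheses of the theorem. The constants $b_1,b_2,\ldots$ are positive and depend only on $\varphi,\lambda,m,m_*$.

Since $\varphi$ is non-decreasing, $\cL|u|\le\sum_i\varphi(u_i)(m-u_i)\le\frac12\varphi(2m)(4mN-|u|)$. Hence
\begin{equation}
\label{mass}
\E_u|\U(t)|\le4mN+|u|e^{-\varphi(2m)t/2}.
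\end{equation}
We realize the process with independent Poisson measures of unit intensity on $\R_+^2$, one for each neuron. Neuron $i$ spikes at the atoms $(t,z)$ of its measure with $z\le\varphi(\U_i(t^-))$. Started from $u$, it certainly spikes in $(0,1]$ if its measure has an atom in $(0,1]\times[0,\varphi(u_ie^{-1-\lambda})]$. We record the consequence:
\begin{quote}
$(\ast)$ The number of distinct neurons spiking in $(0,1]$ dominates a sum of independent Bernoulli variables with total mean at least $b_1\langle u\rangle$.
\end{quote}

\begin{lema}
\label{lyap}
For every $K\ge1$ there are $\eta,D>0$ and $\alpha_K\in(0,1]$, depending only on $K,\varphi,\lambda,m,m_*$, with the following property. Let
$$
G_K(u)=\sum_ig(u_i),\qquad g(x)=\frac K\eta\min(x,\eta)+D\min(x,2m).
$$
If $\alpha\le\alpha_K$ and $G_K(u)\le KN/8$, then $\cL e^{-G_K}(u)\le-(k/8)|u|e^{-G_K(u)}$.
\end{lema}

The function $G_K$ is Lipschitz, so its derivative along the flow is defined at almost every time. This is all that Dynkin's formula needs.

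\begin{proof}
Take $D=2(K+2)/m_*$, and let $\eta\le\min(m,1/D)$ be such that $\psi\ge k/2$ on $[0,\eta]$. Call neuron $i$ {\it low} if $u_i<\eta$, and {\it high} otherwise. Let $S$ and $H$ be the total potentials of the low and the high neurons, and let $n$ be the number of high neurons. Then $\eta n\le H$. The hypothesis gives $n\le N/8$ and $S\le\eta N/8$.

Along the flow, the derivative of $\sum_i\min(u_i,\eta)$ is
$$
-\alpha S+\lambda\Big[\Big(1-\frac nN\Big)H-\frac nNS\Big]\ge-\alpha S+\frac34\lambda H .
$$
That of $\sum_i\min(u_i,2m)$ is therefore at least $-\alpha S-\beta H$.

A spike of $i$ changes $G_K$ by at least $-g(u_i)+D\sum_{j\ \mathrm{low}}W_{i\to j}$. Call a low neuron {\it blocked} if it sends weight more than $m_*/2$ to high neurons. By the bound on column sums there are at most $2mn/m_*$ blocked neurons, and their total potential is at most $2mH/m_*$. The spike of a low unblocked neuron raises $G_K$ by at least $-K-1+Dm_*/2=1$, so it contributes at most $-ku_i/4$ to $e^{G_K}\cL e^{-G_K}$. Any other neuron contributes at most $\kappa u_ie^{K+2mD}$. Altogether, with a constant $C_K$ independent of $\eta$ and $\alpha$,
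$$
e^{G_K}\cL e^{-G_K}\le\Big[\Big(\frac K\eta+D\Big)\alpha-\frac k4\Big]S+\Big[C_K-\frac{3K\lambda}{4\eta}\Big]H .
$$
Choose $\eta$, and then $\alpha_K$, so small that both brackets are at most $-k/8$.
\end{proof}

The ratio $G_K(u)/\langle u\rangle$ lies between two positive constants that do not depend on $\alpha$. For all $u$ we have $\cL e^{-G_K}\le C|u|e^{-G_K}$, so the lemma gives $\cL e^{-G_K}\le C|u|e^{-KN/8}$ everywhere. By optional stopping and \eqref{mass}, for $\alpha\le\alpha_K$,
\begin{equation}
\label{persist}
\P_u\big(G_K(\U(s))\le y\mbox{ for some }s\le t\big)\le e^{y-G_K(u)}+Ct(|u|+N)e^{y-KN/8}.
\end{equation}

\begin{lema}
\label{alive}
\begin{enumerate}
\item Let $\alpha\le\alpha_K$ and let $(u^N)$ be active. There are $M$ and $y_N\to\infty$ such that, with probability tending to one, $L>e^{KN/20}$, and $|\U(t)|\le MN$ and $\langle\U(t)\rangle\ge y_N$ for all $t\le e^{KN/20}$.
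\item If $\alpha\le\alpha_1$ and $|u^N|=O(N)$, then $\P_{u^N}\big(L>N^2,\ G_1(\U(N^2))\le N/16\big)\to0$.
\end{enumerate}
\end{lema}

\begin{proof}
For (i), apply Lemma \ref{apriori}(ii), and \eqref{persist} with $y=\min(G_K(u^N)/2,KN/16)$. By $(\ast)$, there is then a spike after time $e^{KN/20}$ with probability tending to one.

For (ii), let $\tau$ be the first time that $G_1(\U)\ge N/8$. By Lemma \ref{lyap}, the process $\exp\{-G_1(\U(t))+kI(t)/8\}$ stopped at $\tau$ is a supermartingale. Since $0\le G_1\le CN$, Jensen's inequality gives $\E I(\tau)=O(N)$. By Lemma \ref{apriori}(iii) and the Markov property,
$$
\E\min(L,\tau)\le(\kappa/\alpha)\,\E I(\tau)=O(N).
$$
Hence $\P(L>N^2,\tau>N^2)\to0$. On $\{\tau\le N^2\}$, bound $|\U(\tau)|$ by Lemma \ref{apriori}(ii), and apply \eqref{persist} from time $\tau$ with $K=1$, $y=N/16$ and $t=N^2$.
\end{proof}

Since the sequences in this lemma are arbitrary, its conclusions hold uniformly on sets of the form $\{|u|\le MN,\ \langle u\rangle\ge y_N\}$ and $\{|u|\le MN\}$ respectively. Choose $b_2$ so that $G_1(u)>N/16$ implies $|u|\ge b_2N$, and put
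$$
\mathcal K=\{u:\ b_2N\le|u|\le10mN\}.
$$
Lemma \ref{alive} and \eqref{mass} show that, for $\alpha\le\alpha_1$, any $M$ and any $y_N\to\infty$,
\begin{equation}
\label{return}
\P_u(\U(N^2)\in\mathcal K)\ge1/2\quad\mbox{if }|u|\le MN,\ \langle u\rangle\ge y_N\mbox{ and $N$ is large}.
\end{equation}
The next result plays the role of the Doeblin condition in \cite{DO}. Its point is that the constant $C_*$ does not depend on $\alpha$.

\begin{prop}
\label{doeblin}
There is $C_*=C_*(\varphi,\lambda,m,m_*)>0$ such that the following holds for each $\alpha\le\alpha_1$ and all large $N$. Two copies $\U,\U'$ started in $\mathcal K$ can be coupled so that
$$
\P\Big(\sum_i|\U_i(N+1)-\U_i'(N+1)|\le1/N\Big)\ge e^{-C_*N}.
$$
\end{prop}

\begin{proof}
Run the copies independently for one unit of time. With probability at least $e^{-20\kappa mN}$ neither spikes, and then all their coordinates are at least $b_3=b_2e^{-1}(1-e^{-\lambda})$. Restart the clock at this moment. Start a third copy $Y$ from $(b_3,\ldots,b_3)$, and drive the three copies by the same Poisson measures.

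By \eqref{persist} with $K=1$, we have $\langle Y(t)\rangle\ge b_4N$ for all $t\le N$ with probability tending to one. Let $E$ be the event that, in each interval $(n,n+1]\subset(0,N]$ with $n$ an integer, at least $b_5N$ distinct neurons of $Y$ spike, where $b_5=b_1b_4/2$. By $(\ast)$ and Chernoff's bound, $\P(E)\ge1/2$ for large $N$.

Let $Z(t)\ge0$ start from $\U(0)-Y(0)$, follow the linear flow, and have its $i$-th coordinate reset whenever neuron $i$ of $Y$ spikes. Define $Z'$ from $\U'$ in the same way. As in \eqref{charge}, $|Z(t)|$ is at most $\sum_jZ_j(0)P_j^{0,t}(\omega\mbox{ is hit by no spike of }Y)$. On $E$, whatever its past, a path is hit during $(2n,2n+2]\subset(0,N]$ with probability at least $(1-e^{-\lambda})e^{-\lambda}b_5$. It suffices that it jumps in the first half of this interval and then stays put at a neuron that spikes in the second half. Hence, on $E$,
$$
|Z(t)|+|Z'(t)|\le b_6Ne^{-b_7t},\qquad t\le N .
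$$

Given $Y$, the atoms above the graphs of $t\mapsto\varphi(Y_i(t^-))$ form Poisson processes of unit intensity. Let $\ell$ be the Lipschitz constant of $\varphi$. On $E$, with conditional probability at least $\exp(-\ell b_6N/b_7)$, none of these atoms lies below $\max\{\varphi(Y_i+Z_i),\varphi(Y_i+Z_i')\}$ up to time $N$. Since $\varphi$ is non-decreasing, the three copies then have the same spikes. So $\U=Y+Z$ and $\U'=Y+Z'$ on $[0,N]$, and their final distance is at most $b_6Ne^{-b_7N}\le1/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{meta}]
Take $K=20(C_*+2)$ and $\alpha_0=\min(\alpha_1,\alpha_K)$, and fix $\alpha\le\alpha_0$. We first show that copies started from two active sequences can be coupled so that $\P(L\ne L')\to0$.

Proceed in rounds of length $N^2+N+1$. In each round, run the copies independently for a time $N^2$. If both are then in $\mathcal K$, use Proposition \ref{doeblin}; otherwise continue independently. By Lemma \ref{alive}(i), with probability tending to one both copies stay in a set $\{|u|\le MN,\ \langle u\rangle\ge y_N\}$ until time $e^{(C_*+2)N}$, and both spike after that time. By \eqref{return}, a round started in this set brings them within $\ell^1$-distance $1/N$ with conditional probability at least $e^{-C_*N}/4$. So, with probability tending to one, this happens in one of the first $e^{(C_*+1)N}$ rounds.

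From then on, use the same Poisson measures for both copies. As long as their spikes agree, their $\ell^1$-distance decays at least at rate $\alpha$. The probability that their spikes ever differ is thus at most $\ell/(\alpha N)$. This proves the claim.

Let $F_N(t)=\P_{\one}(L>t)$, where $\one=(1,\ldots,1)$. This function is continuous, since almost surely no spike occurs at a given time. For large $N$ choose $t_N$ with $F_N(t_N)=e^{-1}$. Lemmas \ref{alive}(i) and \ref{apriori}(iii) give $e^N\le t_N\le e^{CN}$. For fixed $M$, let
$$
\mathcal A=\{u:\ |u|\le MN,\ G_1(u)>N/16\}.
$$
Every sequence of states in $\mathcal A$ is active, so the claim gives
\begin{equation}
\label{forget}
\sup_{u\in\mathcal A}\ \sup_{t\ge0}|\P_u(L>t)-F_N(t)|\to0 .
\end{equation}

Fix $s,s'>0$. By Lemma \ref{apriori}(ii), we can choose $M$ so that $|\U|\le MN$ on $[0,st_N]$ with $\P_{\one}$-probability tending to one. Apply Lemma \ref{alive}(ii) at time $st_N-N^2$ and Lemma \ref{alive}(i) at time $st_N$. They show that the events $\{L>st_N\}$ and $\{\U(st_N)\in\mathcal A\}$ differ by a set of probability $o(1)$. By the Markov property and \eqref{forget},
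$$
F_N((s+s')t_N)=F_N(st_N)F_N(s't_N)+o(1).
$$
Hence $F_N(st_N)\to e^{-s}$ for rational $s>0$, and for all $s>0$ by monotonicity. The claim transfers this limit to every active sequence.

In the same way, under $\P_*$ the events $\{L>N^2\}$ and $\{\U(N^2)\in\mathcal A\}$ differ by a set of probability $o(1)$. Therefore
$$
\P_*(L>st_N)=\P_*(L>N^2)\,F_N(st_N-N^2)+o(1).
$$
The second factor tends to $e^{-s}$, and the first is $\theta(W^N)+o(1)$ by Theorem \ref{main}(i).
\end{proof}

\section{Final discussion}
\label{final}

The closest earlier work is that of L\"ocherbach and Monmarch\'e \cite{LM}, on equal weights $h/N$ with $\lambda=0$. Besides their exponential lower bound on $L$, they prove an exponential limit law for exit times from sets of sustained activity, for a saturating linear rate and under further conditions on the parameters. Theorems \ref{main} and \ref{meta} concern general weights, and the limit law is for $L$ itself. They require $\lambda>0$, so they do not contain the results of \cite{LM}. Exponential limit laws for models in which the leak acts by random jumps were obtained by Andr\'e \cite{Andre} and Laxa \cite{Laxa} on particular graphs.

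Altamirano et al.\ \cite{ACJL} consider a linear rate, $\lambda=0$, and $d$ targets drawn afresh at every spike. They find the threshold $d(1-e^{-kw/\alpha})=1$ for the mean-field limit. For $d=2$ they prove that the finite system persists above it for a time of order $\log N$, and they suggest that the true time may be exponential. Their threshold is the value at $\lambda=0$ of the one in Corollary \ref{regular}. As $\lambda\to\infty$, our $\alpha_c$ tends to $kdw$, which is the bound of \cite[Theorem 2.2]{DO}. Since $f(w)\sim kw/\alpha$ as $w\to0$, Theorem \ref{threshold} also shows that this bound is sharp, under Assumption \ref{a2}, for networks with vanishing individual weights whose row and column sums all equal $m$.

The idea of a branching process of local outbreaks linked by global contacts comes from the epidemics with two levels of mixing of Ball, Mollison and Scalia-Tomba \cite{BMS}; see also Durrett and Jung \cite{DJ}. Here it has to be made to work for exponential times and without attractiveness, which is the purpose of Lemma \ref{spread} and Proposition \ref{double}. The last step in the proof of Theorem \ref{meta} is the factorization argument of \cite{CGOV}. For the contact process, lifetimes on general graphs are studied in \cite{MMVY,SV}, and their relation to local limits in \cite{JLM}.

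The electrical synapses are essential to our argument. If $\lambda=0$ and the network is a disjoint union of blocks of size $n=o(N)$, one spike activates only its own block, and Lemma \ref{apriori}(iii) bounds the mean lifetime by $e^{Cn}$.

Several questions are not settled here. When $\theta(W^N)\to0$, Theorem \ref{main} says that a single spike fails to ignite the network, but it does not exclude that a large stimulus succeeds. We exclude this only under the hypotheses of Theorem \ref{threshold}(i). We do not treat the critical case $\alpha=\alpha_c$ of Corollary \ref{regular}, or rates with $\varphi'(0)=0$. Finally, the exponential limit law is proved only for $\alpha\le\alpha_0$, and we do not know for which networks it holds in the whole supercritical range.

\end{document}
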